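\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Relaxation upper bounds for the joint spectral radius converge superpolynomially for almost all matrix sets with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kozyakin's linear relaxation scheme produces a sequence of norms and two-sided bounds for the joint spectral radius $\rho(\setA)$ of an irreducible matrix set $\setA$. We prove that for Lebesgue almost every set of $r\ge2$ real $m\times m$ matrices with a spectral gap, $\rho(\Lambda^2\setA)<\rho(\setA)^2$, the upper bounds converge faster than any power of the number of steps. The norms approach the set of extremal norms at the same speed. For almost every set without a gap this remains true after passing to suitable compound matrices; without that passage it fails on a set of positive measure. We also prove that, for every finite set with $\rho(\setA)>0$, the joint spectral radius is locally a monomial with rational exponents in positive scalar weights of the matrices, on an open set of weights of full measure. It follows that, for almost every set with a gap whose joint spectral radius is not attained by a single matrix, the scheme without relaxation fails for an open set of initial norms.

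\medskip\noindent
\textbf{AMS Subject Classification:} 15A18; 15A60; 37H15; 65F15
\end{abstract}

\section{Introduction}\label{S-intro}

Consider a set $\setA=\{A_1,\dots,A_r\}$ of real $m\times m$ matrices. We regard it as a point of $\R^{rm^2}$, and ``almost every'' refers to Lebesgue measure. For a word $w=i_1\dots i_n$ of length $|w|=n$ put $A_w=A_{i_1}\cdots A_{i_n}$; the empty word gives the identity. Write $|\cdot|$ also for the Euclidean norm and its operator norm, and $\rho(A)$ for the spectral radius of a matrix. The \emph{joint spectral radius} of $\setA$ is
\begin{equation}\label{E-jsr}
\rho(\setA)=\lim_{n\to\infty}\max_{|w|=n}|A_w|^{1/n}
=\sup_{|w|\ge1}\rho(A_w)^{1/|w|},
\end{equation}
where the second equality is the Berger--Wang theorem \cite{BW}. It depends continuously on $\setA$, see \cite{Wirth}.

A norm is \emph{extremal} if $\max_i\|A_ix\|\le\rho(\setA)\|x\|$ for all $x$, and is a \emph{Barabanov norm} if equality holds for all $x$. If $\setA$ is \emph{irreducible}, that is, has no nontrivial common invariant subspace, then a Barabanov norm exists \cite{Bar}. Kozyakin \cite{Koz} showed how to find one: repeatedly average the current norm $\|x\|$ with a multiple of $\max_i\|A_ix\|$. Each step also gives bounds $\rho_n^-\le\rho(\setA)\le\rho_n^+$. He proved convergence, and his examples needed a few dozen steps. He left open the rate of convergence of the bounds and the accuracy of the norms.

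The general estimates do not predict fast convergence. The upper bounds $\max_{|w|=n}|A_w|^{1/n}$ have error $O(1/n)$ for irreducible sets \cite{Wirth}. Kozyakin's scheme is a form of the Krasnoselskii--Mann iteration, for which the general estimate of the residual is $O(n^{-1/2})$ \cite{CSV}. Gaubert and Stott \cite{GS} analysed a related iteration on a finite grid for nonnegative matrices, and obtained a geometric rate under additional assumptions on the derivative at the fixed point. The invariant polytope algorithm \cite{GP} terminates when there is a dominant product with a simple leading eigenvalue. We know no proof that almost all sets, in every dimension, have a dominant product.

For \emph{lower} bounds much more is known.

\medskip\noindent
\textbf{Theorem} (Morris \cite[Theorem 1.2]{Mor}).
\emph{For every finite set $\setA$ and every $s>0$,}
\begin{equation}\label{E-morris}
\rho(\setA)-\max_{1\le|w|\le n}\rho(A_w)^{1/|w|}=O(n^{-s}).
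\end{equation}

Our main result is that Kozyakin's \emph{upper} bounds, which are the ones that certify stability, have the same superpolynomial speed for almost every set with a spectral gap. Here, with $\Lambda^kA$ the $k$-th compound (exterior power) of $A$ and $\Lambda^k\setA=\{\Lambda^kA_1,\dots,\Lambda^kA_r\}$, we say that $\setA$ has a \emph{spectral gap} if
\begin{equation}\label{E-gap}
\rho(\Lambda^2\setA)<\rho(\setA)^2 .
\end{equation}
This is an open condition, and a form of the rank one property of \cite{MorR}. It holds for all sets of positive matrices and for both examples in \cite{Koz}. For almost every set without a gap the same rate is obtained by running the scheme on suitable compound matrices. We do not assume an invariant cone, an optimal periodic product or uniqueness of the Barabanov norm.

The proof bounds the error of the scheme by the accuracy with which long products can be replaced by short ones. This bound holds for every irreducible set. It comes from a comparison with a heat equation on a finite interval, in the spirit of the two-point method of Andrews and Clutterbuck \cite{AC} and of the random walk argument in \cite{CSV}. To apply it we need products of nearly maximal norm to be subexponentially few. A result of this type for dominated non-overlapping $2\times2$ matrices is due to Bochi and Rams \cite{BR}. We prove the version needed here by means of the strongly dense free groups of Breuillard, Green, Guralnick and Tao \cite{BGGT}.

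Section~\ref{S-scheme} recalls the scheme and states the main result, and Section~\ref{S-proof} proves it. Section~\ref{S-direct} treats the scheme without relaxation, using a theorem on the dependence of the joint spectral radius on scalar weights. Section~\ref{S-rem} contains examples and describes what remains open.

\section{Linear relaxation iteration scheme and its rate}\label{S-scheme}

Let $\setA$ be irreducible. Fix numbers $0<\lambda^-\le\lambda^+<1$, a norm $\|\cdot\|_0$ and a vector $\mathbf e$ with $\|\mathbf e\|_0=1$. A step of the \emph{LR-procedure} of \cite{Koz} consists of two operations.
\medskip

LR$_1$: \emph{from the norm $\|\cdot\|_n$ find}
\[
\rho_n^+=\max_{x\ne0}\frac{\max_i\|A_ix\|_n}{\|x\|_n},\quad
\rho_n^-=\min_{x\ne0}\frac{\max_i\|A_ix\|_n}{\|x\|_n},\quad
\gamma_n=\max_i\|A_i\mathbf e\|_n ;
\]

LR$_2$: \emph{with any $\lambda_n\in[\lambda^-,\lambda^+]$ put}
\begin{equation}\label{E-LR}
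\|x\|_{n+1}=\lambda_n\|x\|_n+(1-\lambda_n)\gamma_n^{-1}\max_i\|A_ix\|_n .
\end{equation}

It is proved in \cite{Koz} that $\|\mathbf e\|_n=1$, that $\rho_n^-$ and $\rho_n^+$ tend monotonically to $\rho(\setA)$ from below and from above, and that the norms converge to a Barabanov norm. Norms are compared by their \emph{eccentricity}
\[
\ecc(\|\cdot\|,\|\cdot\|')=\max_{x\ne0}\frac{\|x\|}{\|x\|'}\cdot\max_{x\ne0}\frac{\|x\|'}{\|x\|}\ge1 .
\]
Let $k(\setA)$ be the largest $k\in\{1,\dots,m\}$ with $\rho(\Lambda^k\setA)=\rho(\setA)^k$.

\begin{theorem}\label{T-main}
Let $m,r\ge2$. For almost every set $\setA$ of $r$ real $m\times m$ matrices, the set $\setB=\Lambda^k\setA$ with $k=k(\setA)$ is irreducible, and every run of the LR-procedure for $\setB$ satisfies
\[
0\le(\rho_n^+)^{1/k}-\rho(\setA)=O(n^{-s})\qquad\text{for every } s>0 .
\]
Moreover, there are extremal norms $\|\cdot\|_n'$ of $\setB$ such that
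\[
\ecc(\|\cdot\|_n,\|\cdot\|_n')=1+O(n^{-s})\qquad\text{for every } s>0 .
\]
If $\setA$ has a spectral gap, then $k=1$ and $\setB=\setA$.
\end{theorem}

The exceptional set does not depend on the initial norm or on the relaxation parameters. With a special initial norm the lower bounds are equally accurate.

\begin{corollary}\label{C-two}
Let $m,r\ge2$ and fix $\lambda^\pm$. For almost every $\setA$ with a spectral gap and every large $n$, the products of length at most $n$ determine an initial norm, given by \eqref{E-warm}, from which $n$ steps of the LR-procedure yield $\rho_n^+-\rho_n^-=O(n^{-s})$ for every $s>0$.
\end{corollary}

\begin{remark}\label{R-gap}
Since $|\Lambda^jA|\le|\Lambda^2A|\,|A|^{j-2}$ for $j\ge2$, condition \eqref{E-gap} is equivalent to $k(\setA)=1$. If $k=k(\setA)<m$, then $\Lambda^k\setA$ has a spectral gap. Indeed, in terms of singular values one sees that $|\Lambda^2(\Lambda^kA)|=|\Lambda^{k-1}A|\,|\Lambda^{k+1}A|$. Hence
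\[
\rho(\Lambda^2\Lambda^k\setA)\le\rho(\setA)^{k-1}\rho(\Lambda^{k+1}\setA)<\rho(\setA)^{2k}.
\]
\end{remark}

\section{Proof of the main result}\label{S-proof}

Multiplying $\setA$ by a positive number does not change the norms \eqref{E-LR}. In Assertions A1 and A2 below and in their proofs we therefore take an irreducible set with $\rho(\setA)=1$. Fix a Barabanov norm $\|\cdot\|^*$ and use the same symbol for its operator norm, so that $\|A_w\|^*\le1$ for all $w$. Put
\[
E=\ecc(\|\cdot\|_0,\|\cdot\|^*),\qquad \kappa=\min\{\lambda^-,1-\lambda^+\}/E\le\tfrac12 .
\]
Let $\cK_N$ be the convex hull of the matrices $\pm A_u$ with $0\le|u|<N$, and let
\[
\sigma_N=\sup_w\ \min_{X\in\cK_N}\|A_w-X\|^*,
\]
where the supremum is over words of all lengths.

The products of length less than $m^2$ span the same linear space as all products. So there is $c_0\in(0,1]$ such that $\|A_w\|^*<c_0$ implies $A_w\in\cK_{m^2}$. Let $\nu(L)$ be the number of words of length $L$ with $\|A_w\|^*\ge c_0$.

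Theorem~\ref{T-main} will follow from three assertions.
\medskip

A1: \emph{for all $n\ge0$ and $N\ge2$,}
\[
\rho_n^+-1\le E\bigl(\sigma_N+e^{-\kappa n/N^2}\bigr),
\]
\emph{and the extremal norm $\|x\|_n'=\sup_w\|A_wx\|_n$ satisfies}
\[
\ecc(\|\cdot\|_n,\|\cdot\|_n')\le1+EN\bigl(\sigma_N+e^{-\kappa n/N^2}\bigr);
\]

A2: \emph{if $\setA$ has a spectral gap, there are $C$ and $\theta<1$ such that, for all $L\ge1$,}
\[
\sigma_N\le C\nu(L)\theta^L\qquad\text{\emph{whenever}}\quad N\ge\max\{m^2,\,L(\nu(L)+1)\};
\]

A3: \emph{let $r\ge2$ and $1\le k<m$. For almost every $\setA$ the set $\setB=\Lambda^k\setA$ is irreducible and, if it has a spectral gap, then for each $c>0$}
\[
\#\{w:\ |w|=n,\ |B_w|\ge c\,\rho(\setB)^n\}\le e^{o(n)} .
\]

\subsection{Comparison with the heat equation}\label{S-heat}

Put $(Tf)(x)=\max_if(A_ix)$. The norms \eqref{E-LR} are positive multiples of the norms $f_n$ defined by
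\begin{equation}\label{E-f}
f_{n+1}=p_nf_n+q_nTf_n,\qquad p_n=\frac{\lambda_n\gamma_n}{\lambda_n\gamma_n+1-\lambda_n},\quad q_n=1-p_n,
\end{equation}
where $f_0$ is the multiple of $\|\cdot\|_0$ lying between $\|\cdot\|^*$ and $E\|\cdot\|^*$. The operator $T$ is monotone and homogeneous and fixes $\|\cdot\|^*$. Hence
\begin{equation}\label{E-between}
\|x\|^*\le f_n(x)\le E\|x\|^*\qquad\text{for all } n .
\end{equation}
It follows that $\gamma_n=Tf_n(\mathbf e)/f_n(\mathbf e)\in[1/E,E]$, and so $p_n,q_n\ge\kappa$.

For $j=0,1,\dots,\infty$ define
\[
d_j(n)=\sup\{f_n(A_wx)-f_n(x):\ |w|\le j,\ \|x\|^*\le1\}.
\]
Then $d_0(n)=0$ and $0\le d_j(n)\le E$.

\begin{lemma}\label{L-heat}
For all $n\ge0$ and all finite $j,N\ge1$,
\begin{align}
d_j(n+1)&\le\kappa d_{j-1}(n)+(1-2\kappa)d_j(n)+\kappa d_{j+1}(n),\label{E-heat}\\
d_N(n)&\le d_\infty(n)\le d_{N-1}(n)+E\sigma_N .\label{E-bdry}
\end{align}
\end{lemma}

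\begin{proof}
Write $f,p,q$ for $f_n,p_n,q_n$. Let $\|x\|^*\le1$, and let $w=ui$ be a word of length at most $j$ with last letter $i$. Put $y=A_ix$, so that $\|y\|^*\le1$. For a suitable letter $l$,
\[
f_{n+1}(A_wx)=pf(A_wx)+qf(A_{lw}x),\qquad f_{n+1}(x)\ge pf(x)+qf(y).
\]
Since $A_wx=A_uy$, the difference $f_{n+1}(A_wx)-f_{n+1}(x)$ is at most
\begin{multline*}
(p-\kappa)\bigl[f(A_wx)-f(x)\bigr]+(q-\kappa)\bigl[f(A_{lu}y)-f(y)\bigr]\\
+\kappa\bigl[f(A_uy)-f(y)\bigr]+\kappa\bigl[f(A_{lw}x)-f(x)\bigr].
\end{multline*}
The four brackets are at most $d_j(n)$, $d_j(n)$, $d_{j-1}(n)$ and $d_{j+1}(n)$. The empty word contributes zero. This proves \eqref{E-heat}.

For any word $w$, convexity and symmetry of $f_n$, together with \eqref{E-between}, give
\[
f_n(A_wx)\le\max_{|u|<N}f_n(A_ux)+E\sigma_N .
\]
This proves \eqref{E-bdry}.
\end{proof}

Let $N\ge2$, $\omega=\pi/(2N-1)$ and $\mu=1-4\kappa\sin^2(\omega/2)$. Then $0\le\mu\le1-\kappa/N^2$. The numbers
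\[
D_j(n)=E\Bigl(j\sigma_N+\mu^n\frac{\sin j\omega}{\sin\omega}\Bigr),\qquad 0\le j\le N,
\]
satisfy \eqref{E-heat} with equality for $1\le j<N$. Also $D_0(n)=0$, and $D_N(n)=D_{N-1}(n)+E\sigma_N$ because $\sin N\omega=\sin(N-1)\omega$. Finally, $D_j(0)\ge E$ for $1\le j\le N$. By Lemma~\ref{L-heat} and induction on $n$ we get $d_j(n)\le D_j(n)$ for $0\le j\le N$, and $d_\infty(n)\le D_N(n)$. Thus
\[
d_1(n)\le E(\sigma_N+\mu^n),\qquad d_\infty(n)\le EN(\sigma_N+\mu^n).
\]
By \eqref{E-between}, $\rho_n^+\le1+d_1(n)$ and $\|x\|_n\le\|x\|_n'\le(1+d_\infty(n))\|x\|_n$. Assertion A1 is proved.

\subsection{Shortening of long products}\label{S-short}

Suppose that $\setA$ has a spectral gap, and choose $\theta\in(0,1)$ with $\theta^2>\rho(\Lambda^2\setA)$.

\begin{lemma}\label{L-loop}
There is $C$ such that for all words $b,y$ one can find $t\in[-1,1]$ with
\[
\|A_{byb}-tA_b\|^*\le C\theta^{|b|}.
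\]
\end{lemma}

\begin{proof}
For any matrices $X,Y$, the $(i,l)$ entry of $XYX-\tr(YX)X$ is
\[
\sum_{j,j'}Y_{jj'}\,(X_{ij}X_{j'l}-X_{j'j}X_{il}).
\]
Each bracket is zero or, up to sign, a $2\times2$ minor of $X$. For $X=A_b$ and $Y=A_y$ the sum is therefore $O(\theta^{2|b|})$. The eigenvalues of $A_{yb}$ have modulus at most $1$, and all but one have modulus at most $\rho(\Lambda^2A_{yb})^{1/2}\le\theta^{|b|}$. So $|\tr A_{yb}|\le1+m\theta^{|b|}$. Take for $t$ the point of $[-1,1]$ nearest to this trace.
\end{proof}

Let $N$ be as in A2. If $\|A_w\|^*<c_0$, then $A_w\in\cK_N$. Otherwise cut $w$ into blocks of length $L$ and a shorter remainder. Every block $b$ has $\|A_b\|^*\ge c_0$, so at most $\nu(L)$ different blocks occur.

Replace the segment running from the first block to the last block equal to it by a single copy of that block. Repeat with the next surviving block, and so on. After at most $\nu(L)$ replacements we obtain a word $u$ whose blocks are distinct, so $|u|<L(\nu(L)+1)\le N$. Since all products have norm at most $1$, Lemma~\ref{L-loop} gives $\|A_w-tA_u\|^*\le C\nu(L)\theta^L$ for some $t\in[-1,1]$. Assertion A2 is proved.

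\subsection{Sets of words $\cL_n$ and $\cE_n$}\label{S-words}

We turn to A3. Fix $1\le k<m$ and put $M=\binom mk\ge2$. A matrix set is now denoted by $a\in\R^{rm^2}$, or by $z\in\C^{rm^2}$ if it is complex. We put $B_w=\Lambda^kA_w$; the entries of this $M\times M$ matrix are homogeneous polynomials in $z$ with integer coefficients. We use the following result.

\medskip\noindent
\textbf{Theorem} (\cite[Theorem 1.1 and the remarks after it]{BGGT}).
\emph{For $m,r\ge2$ there is $z^*\in\mathrm{SL}_m(\C)^r$ which freely generates a group in which any two non-commuting elements generate a Zariski dense subgroup of $\mathrm{SL}_m(\C)$.}
\medskip

A Zariski dense subgroup acts irreducibly on $\Lambda^k\C^m$. By Burnside's theorem the products $B_w(z^*)$ span all $M\times M$ matrices. The same then holds outside the zero set of a nonzero polynomial, so $\setB$ is irreducible for almost every $a$.

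For real $a$ with invertible matrices put $\hat B_w=\rho(\setB)^{-|w|}B_w$. For an integer $R\ge2$ let $X_R$ be the set of all $a$ such that $|A_i|\le R$ and $|\det A_i|\ge1/R$ for all $i$, and
\begin{equation}\label{E-XR}
|\hat B_w|\le R,\qquad |\Lambda^2\hat B_w|\le R(1-1/R)^{|w|}\qquad\text{for all } w .
\end{equation}
This set is compact. If the matrices are invertible, and $\setB$ is irreducible and has a spectral gap, then $a\in X_R$ for all large $R$.

By a \emph{factor} of a word we mean a contiguous subword. For $a\in X_R$ let $\cL_n(a)$ be the set of words of length $n$ all of whose factors $u$ satisfy $|\hat B_u|\ge1/R$. By submultiplicativity there exists
\[
h(a)=\lim_{n\to\infty}\tfrac1n\log\#\cL_n(a).
\]
If $a\in X_{R_0}$ and $|\hat B_w|\ge c$, then every factor $u$ of $w$ has $|\hat B_u|\ge cR_0^{-2}$. So A3 will follow once we show, for each fixed $R$, that
\begin{equation}\label{E-goal}
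h(a)=0\quad\text{for almost every } a\in X_R .
\end{equation}
By continuity, for each $a_1\in X_R$ and each $l$,
\begin{equation}\label{E-usc}
\cL_l(a)\subseteq\cL_l(a_1)\quad\text{for all } a\in X_R \text{ close enough to } a_1 .
\end{equation}

For $a\in X_R$ the norm $\|x\|_a=\sup_w|\hat B_wx|$ is extremal, and $|x|\le\|x\|_a\le R|x|$. Let $\cE_n(a)$ be the set of words of length $n$ with $\|\hat B_w\|_a=1$. It is nonempty by \eqref{E-jsr}. Factors of such words also have norm $1$, so $\cE_n(a)\subseteq\cL_n(a)$.

\begin{lemma}\label{L-count}
For $a\in X_R$ and $h=h(a)$ we have $e^{hn}\le\#\cE_n(a)\le\#\cL_n(a)\le e^{hn+o(n)}$.
\end{lemma}

\begin{proof}
Only the first inequality needs proof. Fix $l$ and cut $w\in\cL_n(a)$ into pieces of length $l$ and a remainder. The pieces outside $\cE_l(a)$ have norms bounded by a constant less than $1$, while $\|\hat B_w\|_a\ge R^{-2}$. Their number is therefore bounded independently of $n$. So $\#\cL_n(a)\le n^{O(1)}(\#\cE_l(a))^{n/l}$ for large $n$, which gives $e^{hl}\le\#\cE_l(a)$.
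\end{proof}

\subsection{Leading directions of long products}\label{S-dir}

It suffices to prove \eqref{E-goal} near an arbitrary point $a_0\in X_R$. Let $G$ be a large integer and call the words of $\cL_G(a_0)$ \emph{blocks}. Call a concatenation $b_1\dots b_n$ of blocks \emph{admissible} if $b_jb_{j+1}\in\cL_{2G}(a_0)$ for all $j<n$.

By \eqref{E-XR} and the singular value decomposition, for each block $b$
\[
\hat B_b(a_0)=s_b\,v_b\ell_b+o(1)\qquad(G\to\infty)
\]
uniformly in $b$. Here $v_b$ is a real unit column, $\ell_b$ is a real unit row and $s_b\in[1/R,R]$. Put $\delta=R^{-3}/8$. If $bb'$ is admissible, then $|\hat B_{bb'}(a_0)|\ge1/R$, so $|\ell_bv_{b'}|\ge4\delta$ for large $G$. Thus $|\ell_bx|\ge2\delta$ on the ball $\{x\in\C^M:|x-v_{b'}|\le2\delta\}$. On this ball the holomorphic map
\[
F_{b,z}(x)=\frac{B_b(z)x}{v_b^{\mathsf T}B_b(z)x}
\]
is as close to the constant $v_b$ as we wish, if first $G$ is taken large and then $z$ is taken close to $a_0$.

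Let $U_b$ be the closed complex ball of radius $\delta$ about $v_b$. By Cauchy's estimates we can fix $G$ and an open polydisc $\Omega$ with centre $a_0$ such that, for $z\in\Omega$ and admissible $bb'$, the map $F_{b,z}$ sends $U_{b'}$ into $U_b$ with Lipschitz constant at most $1/2$. By \eqref{E-usc} we may also assume that all words of $\cL_{Gn}(a)$, $a\in X_R\cap\Omega$, are admissible. Let $\Omega'\subset\Omega$ be a closed polydisc with centre $a_0$ and radius $\varrho\in(0,1)$, and put $X=X_R\cap\Omega'$.

\emph{Until the end of Section~\ref{S-finA3} lengths are counted in blocks.} We write $\cL_n$, $\cE_n$, $h$ for $\cL_{Gn}$, $\cE_{Gn}$, $Gh$. Relation \eqref{E-usc} and Lemma~\ref{L-count} keep their form.

For an admissible word $w=b_1\dots b_n$ put
\[
V_w(z)=F_{b_1,z}\circ\dots\circ F_{b_{n-1},z}(v_{b_n}).
\]

\begin{lemma}\label{L-dir}
The columns $V_w$ are holomorphic in $\Omega$, real at real points, and $\frac12\le|V_w|\le2$. If $uw$ is admissible, then $V_{uw}$ is proportional to $B_uV_w$ and
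\begin{equation}\label{E-prefix}
|V_{uw}-V_u|\le2^{-|u|}.
\end{equation}
For $a\in X$ and $w\in\cL_n(a)$ there is a real row $\xi_w$ such that $\hat B_w=V_w(a)\xi_w+O(2^{-n})$, uniformly in $w$.
\end{lemma}

\begin{proof}
All statements but the last are immediate from the properties of the maps $F_{b,z}$. For the last one let $w=ub$, where $b$ is a block. If $x\in U_b$, the vector $\hat B_ux$ has length at most $2R$ and is proportional to a vector within $2^{-n}$ of $V_w(a)$. So it lies within $O(2^{-n})$ of the line through $V_w(a)$. By linearity this holds for all $x$ in any fixed bounded set, in particular for the columns of $\hat B_b$.
\end{proof}

Transposing the matrices and reversing the words, we obtain in the same way rows $W_w(z)$ with $\hat B_w=y_wW_w(a)+O(2^{-n})$ for some real columns $y_w$. We choose $G$ and $\Omega$ to suit both constructions.

\begin{lemma}\label{L-conc}
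Let $a\in X$. For every large $n$ there is $S\subseteq\cL_n(a)$ with $\#S\ge e^{h(a)n-o(n)}$ such that either the vectors $V_w(a)$, $w\in S$, or the vectors $W_w(a)$, $w\in S$, lie within $O(2^{-n/2})$ of one linear hyperplane.
\end{lemma}

\begin{proof}
For $u,w\in\cE_n(a)$ put $\tilde W_u=\|y_u\|_aW_u(a)$ and $\tilde V_w=\|\xi_w\|_aV_w(a)$, where rows are measured in the dual norm. The scalar factors are bounded above and away from zero, because $\|\hat B_u\|_a=\|\hat B_w\|_a=1$. If $uw\in\cE_{2n}(a)$, then
\[
1=\|\hat B_u\hat B_w\|_a=|\tilde W_u\tilde V_w|+O(2^{-n}).
\]
Call $(u,w)$ an \emph{edge} if $uw\in\cE_{2n}(a)$ and $\tilde W_u\tilde V_w$ has the more frequent of the two signs. By Lemma~\ref{L-count} the edges form a fraction $\tau\ge e^{-o(n)}$ of $\cE_n(a)^2$.

By the Cauchy--Schwarz inequality, the fraction of words $w$ joined to both $u$ and $u'$ is at least $\tau^2$ on average over $u,u'$. So there is $u$ such that a fraction at least $\tau^2/2$ of the words $u'$ have a set of common neighbours with $u$ of density at least $\tau^2/2$.

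If $|\tilde W_u-\tilde W_{u'}|\ge2^{-n/2}$ for one such $u'$, let $S$ be the set of common neighbours of $u$ and $u'$. Since $(\tilde W_u-\tilde W_{u'})\tilde V_w=O(2^{-n})$ on $S$, the first alternative holds. Otherwise let $S$ be the set of all such $u'$. The vectors $W_{u'}(a)$ then lie within $O(2^{-n/2})$ of a line, and the second alternative holds because $M\ge2$.
\end{proof}

\subsection{Nondegenerate tuples of words}\label{S-tuples}

For a tuple $\mathbf w=(w_1,\dots,w_M)$ of admissible words put
\[
\Delta_{\mathbf w}(z)=\det(V_{w_1}(z),\dots,V_{w_M}(z)).
\]
A tuple of words of length $L$ is \emph{nondegenerate} if $\max_{\Omega'}|\Delta_{\mathbf w}|\ge2^{-L/2}$. A tuple of longer words is \emph{$L$-good} if their prefixes of length $L$ form a nondegenerate tuple. By \eqref{E-prefix} there is $L_0$ such that
\begin{equation}\label{E-good}
\max_{\Omega'}|\Delta_{\mathbf w}|\ge2^{-L/2-1}\qquad\text{for all $L$-good tuples, if } L\ge L_0 .
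\end{equation}

\begin{lemma}\label{L-span}
Let $a\in X$ and $h=h(a)>0$. There is $L\ge L_0$ such that every $Q\subseteq\cL_L(a)$ with $\#Q\ge e^{hL}/6$ contains a nondegenerate tuple.
\end{lemma}

\begin{proof}
Put $J=M^2$ and $L=Kl$, where $K>J$ is a constant chosen at the end and $l\to\infty$. By Lemma~\ref{L-count}, $Q$ is a subset of density $\tau\ge e^{-o(l)}$ in the product $\cL_l(a)^J\times\cL_{(K-J)l}(a)$.

Call a triple $x,x',x''\in\cL_l(a)$ \emph{free} if $x^{-1}x'$ and $x^{-1}x''$ do not commute in the free group on the $r$ letters. For $x\ne x'$ the centralizer of $x^{-1}x'$ is infinite cyclic, and it has at most $4Gl+1$ elements of length at most $2Gl$. Hence the fraction $\varepsilon$ of triples which are not free is $O(le^{-hl})$.

We now use the box argument of Erd\H os \cite{Erd}. Choose three values of the first coordinate independently at random. By Jensen's inequality the intersection of the three corresponding sections of $Q$ has mean density at least $\tau^3$. So for some free triple its density is at least $\tau^3-\varepsilon\ge e^{-o(l)}$. Doing this $J$ times, we find free triples $Z_1,\dots,Z_J$ and a word $y$ such that $xy\in Q$ for all $x\in Z_1Z_2\cdots Z_J$.

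We claim that the matrices $B_x(z^*)$, $x\in Z_1\cdots Z_J$, span all $M\times M$ matrices. Put $H_{J+1}=\C I$ and $H_j=\sum_{x\in Z_j}B_x(z^*)H_{j+1}$. Suppose that $\dim H_j=\dim H_{j+1}$, and let $Z_j=\{x,x',x''\}$. Then the three summands coincide, so $H_{j+1}$ is invariant under left multiplication by $B_x^{-1}B_{x'}$ and $B_x^{-1}B_{x''}$ at $z^*$. These generate the full matrix algebra, by the choice of $z^*$ and Burnside's theorem. Since $H_{j+1}$ contains an invertible matrix, it is the full algebra. Thus the dimension grows at each step until it equals $M^2$, and the claim follows.

Choose $M^2$ words $x\in Z_1\cdots Z_J$ for which the matrices $B_x(z^*)$ form a basis. Let $P(z)$ be the determinant of the matrices $B_x(z)$, regarded as vectors of length $M^2$. It is a nonzero polynomial of degree $O(l)$ with integer coefficients. Its coefficients of top degree are unchanged when the origin is moved to $a_0$. By Cauchy's estimate there is therefore $z\in\Omega'$ with
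\[
|P(z)|\ge\varrho^{\deg P}\ge e^{-O(l)}.
\]
Also $|B_x(z)|\le e^{O(l)}$. By Cramer's rule every matrix of norm at most $2$ is a linear combination of the $B_x(z)$ with coefficients at most $e^{O(l)}$ in modulus.

Apply this to matrices which send $V_y(z)$ to the coordinate vectors. Since $B_x(z)V_y(z)$ is a multiple of $V_{xy}(z)$, every coordinate vector is a combination of the $V_{xy}(z)$ with coefficients at most $e^{O(l)}$. By multilinearity of the determinant, some tuple $\mathbf w$ of the words $xy\in Q$ has $|\Delta_{\mathbf w}(z)|\ge e^{-C_1l}$.

The only property of $V_y$ used here is $\frac12\le|V_y|\le2$, so $C_1$ does not depend on $K$. It remains to choose $K$ with $2^{-K/2}\le e^{-C_1}$ and then take $l$ large.
\end{proof}

\begin{lemma}\label{L-many}
Let $a\in X$, $h=h(a)>0$, and let $L$ be as in Lemma~\ref{L-span}. Suppose that the first alternative of Lemma~\ref{L-conc} holds for infinitely many $n$. Then for each $\eta>0$ there are infinitely many $n$ for which $\cL_n(a)^M$ contains at least $e^{M(h-\eta)n}$ tuples $\mathbf w$ that are $L$-good and satisfy $|\Delta_{\mathbf w}(a)|\le2^{-n/3}$.
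\end{lemma}

\begin{proof}
Let $S\subseteq\cL_n(a)$ be given by the first alternative. For a word $u$ put
\[
S_u=\{w:uw\in S\},\qquad \phi(u)=\log\#S_u-h(n-|u|).
\]
By Lemma~\ref{L-count}, $\phi(u)\le o(n)$ uniformly in $u$. At the empty word $\phi\ge-o(n)$.

Call $y\in\cL_L(a)$ \emph{frequent} for $u$ if $\#S_{uy}\ge\#S_u/(2\#\cL_L(a))$. At least half of the words of $S_u$ begin with a frequent word. If there are fewer than $e^{hL}/6$ frequent words, one of them has $\#S_{uy}\ge3e^{-hL}\#S_u$, and so $\phi(uy)\ge\phi(u)+\log3$. Starting from the empty word, we can extend $u$ in this way only $o(n)$ times. Hence there is $u$ with $|u|=o(n)$ and $\#S_u\ge e^{hn-o(n)}$ which has at least $e^{hL}/6$ frequent words.

By Lemma~\ref{L-span} these contain a nondegenerate tuple. Extending its members inside $S_u$ gives $e^{Mhn-o(n)}$ tuples $\mathbf w\in S_u^M$ that are $L$-good. For each of them the determinant of the vectors $V_{uw_i}(a)$ is $O(2^{-n/2})$. Moreover $V_{w_i}(a)=c_iB_u^{-1}V_{uw_i}(a)$ with $|c_i|\le4|B_u|\le e^{o(n)}$, and $|\det B_u|\ge e^{-o(n)}$. So $|\Delta_{\mathbf w}(a)|\le2^{-n/2+o(n)}$. This proves the lemma, with $n-|u|$ in place of $n$.
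\end{proof}

\subsection{Completion of the proof of Assertion A3}\label{S-finA3}

The last step is an exclusion of parameters of the kind used in transversality arguments of fractal geometry, see for example \cite{Hoch}.

\begin{lemma}\label{L-sub}
For each $L\ge L_0$ there are $C$ and $\alpha>0$ such that, for every $L$-good tuple $\mathbf w$ and every $t\in(0,1)$, the set of real $a\in\Omega'$ with $|\Delta_{\mathbf w}(a)|\le t$ has measure at most $Ct^\alpha$.
\end{lemma}

\begin{proof}
Consider the holomorphic functions $\Phi$ on $\Omega$ with $|\Phi|\le2^M$ and $\max_{\Omega'}|\Phi|\ge2^{-L/2-1}$. This family is compact by Montel's theorem, and it contains $\Delta_{\mathbf w}$ by \eqref{E-good}.

Take $\Phi_1$ in the family and a real point $a_1\in\Omega'$. Since $\Phi_1\not\equiv0$, its real or imaginary part has a nonzero derivative of some order $j\ge0$ at $a_1$ in some real direction. This derivative is bounded away from zero for all $(\Phi,a)$ near $(\Phi_1,a_1)$. If $j=0$, the sublevel sets for small $t$ do not meet this neighbourhood.

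If $j\ge1$, we use the classical sublevel estimate (see \cite{CCW}): a real function $g$ with $|g^{(j)}|\ge c$ on an interval satisfies $|g|\le t$ on a set of length at most $C_j(t/c)^{1/j}$. Applied along lines in the chosen direction, it gives the required bound near $(\Phi_1,a_1)$. By compactness finitely many such neighbourhoods suffice.
\end{proof}

Fix $L\ge L_0$, and let $Y_L$ be the set of $a\in X$ with $h(a)>0$ for which the conclusion of Lemma~\ref{L-many} holds with this $L$. We show that $Y_L$ is null. Take $\alpha$ from Lemma~\ref{L-sub} and then $\eta>0$ with
\begin{equation}\label{E-eta}
e^{3M\eta}\,2^{-\alpha/3}<1 .
\end{equation}
It suffices to consider the part $Y$ of $Y_L$ on which $h(a)\in[h_1,h_1+\eta]$ for a given $h_1$.

Let $a_1\in Y$, and choose $l$ with $\#\cL_l(a_1)\le e^{(h_1+2\eta)l}$. By \eqref{E-usc} there is a neighbourhood $U$ of $a_1$ in $X$ such that the set $\mathcal W_n=\bigcup_{a\in U}\cL_n(a)$ has $O(e^{(h_1+2\eta)n})$ elements. For real $a\in\Omega'$ let $\chi_n(a)$ be the number of $L$-good tuples $\mathbf w\in\mathcal W_n^M$ with $|\Delta_{\mathbf w}(a)|\le2^{-n/3}$. By Lemma~\ref{L-sub},
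\[
\int\chi_n(a)\,da=O\bigl(e^{M(h_1+2\eta)n}\,2^{-\alpha n/3}\bigr).
\]
So the set where $\chi_n\ge e^{M(h_1-\eta)n}$ has measure $O(e^{3M\eta n}2^{-\alpha n/3})$. These measures are summable by \eqref{E-eta}, and every point of $Y\cap U$ belongs to infinitely many of these sets. By the Borel--Cantelli lemma $Y\cap U$ is null. Countably many such neighbourhoods cover $Y$, so $Y_L$ is null.

Thus the points $a\in X$ with $h(a)>0$ at which the first alternative of Lemma~\ref{L-conc} holds infinitely often form a null set. The same is true of the second alternative, by transposing the matrices and reversing the words. One of the two alternatives always holds infinitely often. This proves \eqref{E-goal} and Assertion A3.

\subsection{Completion of the proofs of Theorem~\ref{T-main} and Corollary~\ref{C-two}}\label{S-fin}

Take $\setA$ with invertible matrices outside the null sets of A3 for $k=1,\dots,m-1$, and normalize it so that $\rho(\setA)=1$. If $k(\setA)=m$, then $\setB$ consists of numbers, every norm is extremal and $\rho_n^+=1$.

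Otherwise $\setB$ is irreducible and, by Remark~\ref{R-gap}, has a spectral gap. We apply A1 and A2 to $\setB$. By A3, $\nu(L)\le e^{o(L)}$. For a constant $K>0$ put
\[
L=\lceil K\log n\rceil,\qquad N=\lceil n^{1/3}\rceil .
\]
Then $L(\nu(L)+1)=n^{o(1)}$, so A2 applies for large $n$ and gives $\sigma_N\le n^{-K\log(1/\theta)+o(1)}$. Also $e^{-\kappa n/N^2}\le e^{-\kappa n^{1/3}/4}$. Since $K$ is arbitrary, A1 gives both estimates of Theorem~\ref{T-main}.\qed

\medskip
Now let $\setA$ itself have a spectral gap. For large $n$ choose a word $u$ with $1\le|u|\le n$ which maximizes $\gamma=\rho(A_u)^{1/|u|}$. Let $\ell$ be a unit complex left eigenvector of $A_u$ for an eigenvalue of largest modulus. Up to a normalizing factor, take as the initial norm
\begin{equation}\label{E-warm}
g(x)=\max_{0\le|w|\le n}\gamma^{-|w|}\,|\ell A_wx| .
\end{equation}
By irreducibility and compactness, $\max_{|w|<m}|\ell A_wx|\ge c|x|$ for all real $x$, with $c>0$ independent of $\ell$. By \eqref{E-morris}, $\gamma\le1$ and $\gamma^{-n}\to1$. So $g$ is a norm, and its eccentricity $E$ is bounded in $n$. The preceding argument therefore gives $\rho_n^+\le1+O(n^{-s})$.

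Next, $Tg(x)=\gamma\max_{1\le|w|\le n+1}\gamma^{-|w|}|\ell A_wx|\ge\gamma g(x)$, because the term with $w=u$ equals $|\ell x|$. Hence $\rho_n^-\ge\rho_0^-\ge\gamma=1-O(n^{-s})$ by \eqref{E-morris}.\qed

\section{Direct iteration scheme}\label{S-direct}

The \emph{direct} scheme is obtained by putting $\lambda_n\equiv0$ in \eqref{E-LR}. Kozyakin \cite{Koz} observed numerically that it may diverge. We explain this by a locking of the optimal frequencies of the matrices at rational values.

For particular pairs of $2\times2$ matrices such locking is known as a devil's staircase, see Bousch and Mairesse \cite{BM}, Morris and Sidorov \cite{MS}, and Jenkinson and Pollicott \cite{JP}. In those works the optimal sequences are Sturmian. The next theorem needs no information about them.

\begin{theorem}\label{T-lock}
Let $\setA$ be any finite set of matrices with $\rho(\setA)>0$, and let
\[
\beta(t)=\log\rho\bigl(\{e^{t_1}A_1,\dots,e^{t_r}A_r\}\bigr),\qquad t\in\R^r .
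\]
There is an open set of full measure in $\R^r$ on which $\beta$ is locally affine with rational gradient.
\end{theorem}

\begin{proof}
Let $\pi(w)$ be the vector of letter frequencies of $w$. By \eqref{E-jsr}, $\beta$ is the supremum of the affine functions
\[
|w|^{-1}\log\rho(A_w)+\langle\pi(w),t\rangle
\]
over the nonempty words with $\rho(A_w)>0$. Let $\beta_n$ be the maximum over $|w|\le n$, which is defined for large $n$. Keeping the largest function of each slope, we write $\beta_n$ as a maximum of at most $(n+1)^r$ affine functions whose slopes differ by at least $n^{-2}$.

Put $\varepsilon_n=n^{-2r-4}$. In a fixed ball, the points at which two of these functions differ by at most $\varepsilon_n$ form a set of measure $O(n^{2r}n^2\varepsilon_n)=O(n^{-2})$. By the Borel--Cantelli lemma, for almost every $t$ and all large $n$ the maximum $\beta_n(t)$ is attained at a single slope $\pi_n$, with margin greater than $\varepsilon_n$.

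By \eqref{E-morris} for the weighted set, $\beta_n(t)-\beta_{n-1}(t)<\varepsilon_n$ for large $n$. Hence $\pi_n=\pi_{n-1}$ for large $n$, and $\pi_n$ is eventually a fixed rational vector $\pi$. Passing to the limit in $\beta(t')\ge\beta_n(t)+\langle\pi,t'-t\rangle$ shows that $\pi$ is a subgradient of $\beta$ at $t$.

For each $\pi$, the set of points at which $\pi$ is a subgradient is convex, and $\beta$ is affine on it. The countably many such sets with rational $\pi$ cover almost all of $\R^r$. Their boundaries are null, so the union of their interiors is the required open set.
\end{proof}

\begin{corollary}\label{C-direct}
Let $m,r\ge2$. For almost every $\setA$ which has a spectral gap and satisfies $\max_i\rho(A_i)<\rho(\setA)$, there is a nonempty open set of initial norms for which the direct scheme gives
\[
\lim_{n\to\infty}\rho_n^-<\rho(\setA)<\lim_{n\to\infty}\rho_n^+ .
\]
\end{corollary}

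\begin{proof}
The sets $\setA$ for which $\beta$ is affine with rational gradient near $t=0$ form a Borel set. By Theorem~\ref{T-lock} and Fubini's theorem it has full measure. Take an irreducible $\setA$ in it which satisfies the hypotheses, with $\rho(\setA)=1$.

The gradient $\pi$ is a probability vector. If $\pi_i=1$ for some $i$, then $\beta(t)\ge t_i$ for all $t$, and letting the other coordinates tend to $-\infty$ gives $\rho(A_i)\ge1$. This is excluded, so some $\pi_i$ has denominator $q\ge2$ in lowest terms.

For some $t_0>0$ and every nonempty word $w$ we have $\log\rho(A_w)\pm t_0|w|\pi_i(w)\le\pm t_0|w|\pi_i$. The number $|w|\pi_i(w)$ is an integer. Therefore
\begin{equation}\label{E-phase}
\rho(A_w)\le\vartheta:=e^{-t_0/q}<1\qquad\text{if } q\nmid|w| .
\end{equation}

There is a trajectory $x_{n+1}=A_{i_n}x_n$ on the unit sphere of a Barabanov norm $\|\cdot\|^*$. Let $v$ be one of its limit points. Taking products between visits closer and closer to $v$, we find words $u_j$ with $|u_j|\to\infty$, $A_{u_j}\to P$ and $Pv=v$. By the spectral gap $P$ has rank one, so $P=v\ell$ for a row $\ell$ with $\ell v=1$. Since $\rho(A_{u_j})\to1$, \eqref{E-phase} shows that $q$ divides $|u_j|$ for large $j$. Consequently
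\[
|\ell A_wv|=\rho(PA_w)=\lim_{j\to\infty}\rho(A_{u_jw})\le\vartheta\qquad\text{if } q\nmid|w| .
\]

Start the direct scheme from $g(x)=\|x\|^*+|\ell x|$. Its norms are multiples of $T^ng$. We have $T^ng(v)\le1+\vartheta$ for $n=|u_j|\pm1$ with $j$ large, whereas $T^{|u_j|}g(v)\ge g(A_{u_j}v)\to2$. The sequences $\rho_n^\pm$ are monotone because $T$ is monotone and homogeneous. Hence
\[
\lim\rho_n^+\ge\frac2{1+\vartheta}>1,\qquad \lim\rho_n^-\le\frac{1+\vartheta}2<1 .
\]
Replacing $g$ by another norm $g'$ changes $\rho_n^\pm$ by a factor of at most $\ecc(g,g')$. So the conclusion holds for all norms near $g$.
\end{proof}

\section{Examples and concluding remarks}\label{S-rem}

\begin{example}
The two pairs of $2\times2$ matrices tested in \cite{Koz} consist of matrices with determinant $1$ and spectral radius $1$, and their joint spectral radii exceed $1$. So both pairs, and all pairs close to them, have a spectral gap and satisfy $\max_i\rho(A_i)<\rho(\setA)$. For almost every nearby pair the upper bounds of the LR-procedure converge superpolynomially from every initial norm, while those of the direct scheme have a wrong limit for an open set of initial norms.
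\end{example}

\begin{example}
We show that the passage to compound matrices in Theorem~\ref{T-main} cannot be omitted. Let $A_1$ be the rotation of the plane by an angle $\varphi$ with $\varphi/\pi$ irrational, let $|A_2|<1/\sqrt2$, and let $f_0(x)=|x_1|+|x_2|$. The Euclidean norm is a Barabanov norm, and \eqref{E-between} with $E=\sqrt2$ gives $Tf_n=f_n\circ A_1$.

On the unit circle the Fourier coefficient of $f_0$ of order $4j$, $j\ge1$, has modulus $4/(\pi(16j^2-1))$. Put $\delta_j=|e^{4\mathrm ij\varphi}-1|$. Each step \eqref{E-f} multiplies this modulus by $(1-p_nq_n\delta_j^2)^{1/2}$. The function $Tf_n-f_n$ has mean zero, so its maximum is at least half the modulus of each of its Fourier coefficients. Thus, with an absolute constant $c>0$,
\[
\rho_n^+-1\ge c\,j^{-2}\delta_j\,(1-\delta_j^2/4)^{n/2}.
\]
By Dirichlet's theorem $0<\delta_j\le2\pi/j$ for infinitely many $j$. Taking $n=\lceil\delta_j^{-2}\rceil$, we get $\rho_n^+-1\ge c'n^{-3/2}$ for infinitely many $n$. Up to similarity and a scalar factor, such pairs fill almost all of a nonempty open set of pairs.
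\end{example}

Assertions A1 and A2 involve no exceptional set. For example, if an irreducible set has a spectral gap and $\nu(L)=O(L^b)$, then the choice $L\approx n^{1/(2b+3)}$ gives $\rho_n^+-\rho(\setA)=O(\exp(-cn^{1/(2b+3)}))$ for some $c>0$.

The results have several limitations. The rates count steps of the exact procedure and do not include the cost of representing the norms. The constants in Theorem~\ref{T-main} depend on $\setA$ and are not effective, and we give no general method for finding $k(\setA)$. We do not know whether ``almost every'' can be replaced by ``every'' for irreducible sets with a spectral gap.

Finally, Kozyakin's questions are not answered in full. The rate for $\rho_n^-$ is proved only for the initial norm \eqref{E-warm}, and the norms are compared with extremal norms. Whether, for almost every set with a spectral gap, they approach their limiting Barabanov norm superpolynomially remains open.

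\end{document}
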